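# Two phase transitions for time-varying coefficient Cox models with more parameters than subjects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Cox model with $n$ subjects and $p$ time-varying coefficients, each fitted by $L$ B-splines without a penalty. Let $f_*$ be the minimum of the subdensity of the observed failure times. We prove that, for splines of every order, the maximum partial likelihood estimator has a sharp existence threshold at $pL=2nf_*\log L$. There is a second sharp threshold, smaller by an explicit factor for splines of order at least two. Below it the estimator has a Gaussian approximation with no bias and no variance inflation. Between the two thresholds its error is inflated. The results hold for all log-concave covariate distributions and need no sparsity. As an application, we carry out variable selection and structure identification without a penalty when $pL\ge n$.

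## 1. Introduction

In the Cox model [1], each covariate has the same effect at all times. A standard way to relax this restriction is to let the coefficients depend on time and expand them in a basis, as in Murphy and Sen [2].

We observe $n$ i.i.d. triples $(T_i,\delta_i,X_i)$, where $T_i=\min\{T_{0i},C_i\}$, $\delta_i=I\{T_{0i}\le C_i\}$, $C_i\le1$ and $X_i\in\mathbb R^p$. Given $X_i$, the survival time $T_{0i}$ is independent of the censoring time $C_i$ and has hazard
$$\lambda_0(t)\exp\{X_i^Tg(t)\},\qquad g=(g_1,\dots,g_p)^T .$$
With $L$ basis functions per coefficient, there are $pL$ parameters.

Honda and Yabe [3] studied how to decide which $g_j$ are zero, constant or non-constant when $p$ is large; see also Yan and Huang [4]. They start from the premise that the unpenalized partial likelihood is unusable once $pL>n$, and prove an oracle inequality for a group Lasso. This requires sparsity, and also a penalty level whose choice they leave open. We ask how large a model the partial likelihood can carry by itself, and when its output can be trusted.

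For constant coefficients, this question has been studied with Gaussian covariates and $p$ proportional to $n$. Candès and Sur [5] found the existence threshold for logistic regression, and Sur and Candès [6] found bias and variance inflation below it. Zhang, Zhou and Ye [7] treated the Cox model. In these models the threshold is at most $n$ parameters, and classical theory already fails when the number of parameters is a small fixed fraction of $n$. We know of no corresponding result for time-varying coefficients.

The answer turns out to be different. Let $f$ be the subdensity of the observed failure times, let $f_*=\min f$, and put
$$\rho=\lim_{n\to\infty}\frac{pL}{2nf_*\log L}.\tag{1}$$
For splines of order $r$ there is an explicit constant $\Lambda_r$, with $\Lambda_r>1$ for $r\ge2$, such that:

- if $\rho<1/\Lambda_r$, the estimator exists and has the classical Gaussian approximation;
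- if $1/\Lambda_r<\rho<1$, it exists, but its error exceeds the classical prediction;
- if $\rho>1$, it does not exist.

For step functions ($r=1$) the problem splits into $L$ separate ones, and the factor $2\log L$ is the one found by Donoho and Tanner [8] for faces of Gaussian polytopes. For the overlapping splines used in [3], the problem does not split and the middle phase appears. We obtain existence from a scatter equation of Huber type (Maronna [9]) for the basis vectors. We obtain non-existence from the radial isotropic position of Tyler [10] and Forster [11]. The two bounds meet at $\rho=1$.

Section 2 describes the procedure and the assumptions, and Section 3 states the results. Section 4 comments on the other two models of [3]. The proofs are in Section 5, and Section 6 concludes. Properties of the basis and the proofs of technical lemmas are in Appendices A and B.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator or $L_2$ norm, $\|\cdot\|_1$ for the $L_1$ norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ are generic positive constants. We write $M_n$ for a generic deterministic sequence with $1\le M_n=n^{o(1)}$, and $e_n$ for a generic sequence that is $O(n^{-c})$ for some $c>0$. Thus $M_ne_n$ is again an $e_n$. An event holds with overwhelming probability (w.o.p.) if it fails with probability $O(n^{-A})$ for every $A$. Finally, $m=n/L$ and $\Upsilon(x)=\min(x^2,x)$.

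## 2. Partial likelihood procedure

Let $B=(B_1,\dots,B_L)^T$ be the B-spline basis of fixed order $r\ge1$ on $L-r+1$ equal knot intervals of $[0,1]$. Thus $B_l\ge0$ and $\sum_lB_l=1$. Put $Y_i(t)=I\{T_i\ge t\}$. The index $k$ runs over the subjects with $\delta_k=1$. The estimator $\hat g$ minimizes
$$F(\gamma)=\sum_kF_k(\gamma(T_k)),\qquad F_k(y)=\log\sum_{i=1}^nY_i(T_k)e^{y^TX_i}-y^TX_k,$$
over all $\mathbb R^p$-valued splines $\gamma$. Since $F$ is invariant under translation of the covariates, we take them to be centered.

The model may change with $n$, and the constants below are uniform in $n$.

**Assumption X:** $X$ has a log-concave density with mean zero and covariance $\Sigma$. For every $t$, the function $x\mapsto P(C_1\ge t\mid X_1=x)$ is log-concave.

**Assumption G:** $\sup_tEe^{2X^Tg(t)}\le C$. For some $\alpha>0$ there is a spline $g^*$ with $\sup_t|\Sigma^{1/2}(g-g^*)(t)|\le CL^{-\alpha}$.

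**Assumption M:** $P(T_1=1)\ge c$. The functions $f(t)=\frac{d}{dt}P(T_1\le t,\delta_1=1)$ are equicontinuous on $[0,1]$, and $c\le f\le C$.

**Assumption L:** $n^{c_L}\le L\le n^{1-c_L}$ for some $c_L>0$, $pL\ge n$, and the limit (1) exists in $[0,\infty)$.

Assumption X covers Gaussian covariates and uniform distributions on convex bodies. Censoring may be independent or follow a Cox model of its own. Assumption G follows, with $\alpha=2$, from the boundedness and smoothness assumptions of [3]. All $p$ coefficients may be non-zero and non-constant.

Define
$$G=n\int_0^1BB^Tf\,dt,\qquad \hat G=\sum_kB(T_k)B(T_k)^T,\qquad v(t)=B(t)^TG^{-1}B(t).$$
Then $v(t)\Sigma^{-1}$ is the classical variance of $\hat g(t)$ when the risk-set covariances are replaced by $\Sigma$. By (4) below, this replacement affects only a vanishing fraction of directions.

To define $\Lambda_r$, let $\mathsf B(x)$ be the sequence of order-$r$ B-splines on $\mathbb R$ with integer knots, and let $\mathsf G=\int\mathsf B\mathsf B^Tdx$. Put
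$$\sigma_r(x)=\mathsf B(x)^T\mathsf G^{-1}\mathsf B(x),\qquad\Lambda_r=\max_x\sigma_r(x).$$
Appendix A shows that $\Lambda_1=1$, $\Lambda_2=\sqrt3$, and $\Lambda_r>1$ for all $r\ge2$. It also shows that, uniformly on $[L^{-1/2},1-L^{-1/2}]$,
$$v(t)=\frac{\sigma_r((L-r+1)t)+o(1)}{mf(t)}.\tag{2}$$

## 3. Phase transitions

Assumptions X, G, M and L are in force from now on.

**Theorem 1.**

(i) If $\rho<1$, then $F$ has a unique minimizer with probability tending to one.

(ii) If $\rho>1$, then $F$ has no minimizer with probability tending to one.

**Theorem 2.**

(i) Let $\rho<1/\Lambda_r$. On an extension of the probability space there is an $L\times p$ matrix $\Xi_0$ of independent standard normal variables, independent of $(T_i,\delta_i)_{i\le n}$, with the following property. For $\mathbb Z(t)=\Sigma^{-1/2}\Xi_0^T\hat G^{-1/2}B(t)$ and some $c>0$,
$$\int_0^1\big|\Sigma^{1/2}\{\hat g(t)-g(t)-\mathbb Z(t)\}\big|\,dt=O_p(n^{-c}).$$

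(ii) Let $1/\Lambda_r<\rho<1$. There is $c>0$ such that, with probability tending to one, at least $cn$ failure times satisfy
$$\big|\Sigma^{1/2}\{\hat g(T_k)-g(T_k)\}\big|^2\ge(1+c)\,p\,v(T_k).$$

**Remark 1.** Uniformly in $t$, we have $|\Sigma^{1/2}\mathbb Z(t)|^2=(1+o_p(1))pv(t)$, which is of order $pL/n\ge1$. Hence the remainder in (i) is polynomially smaller than the Gaussian term, and (ii) shows that the constant $1/\Lambda_r$ cannot be improved.

We turn to structure identification. As in [3], write $g_j=g_{cj}+g_{nj}$ with $g_{cj}=\int_0^1g_j$, and decompose $\hat g_j$ in the same way. Let $\mathcal S_c=\{j:g_{cj}\ne0\}$ and $\mathcal S_n=\{j:g_{nj}\not\equiv0\}$. Let $\hat\Omega$ be the inverse of the sample covariance matrix of the $X_i$, and put
$$S_j=\hat\Omega_{jj}^{-1}\min_{y\in\mathbb R}\sum_k\{\hat g_j(T_k)-y\}^2 .$$

**Theorem 3.** Suppose that the eigenvalues of $\Sigma$ lie in $[c,C]$. The following hold with probability tending to one.

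(i) Let $\rho<1/\Lambda_r$. There is $c_0>0$ such that thresholding $|\hat g_{cj}|$ and $\|\hat g_{nj}\|_1$ at $n^{-c_0}$ recovers $\mathcal S_c$ and $\mathcal S_n$ exactly, provided that the non-zero $|g_{cj}|$ and $\|g_{nj}\|_1$ exceed $2n^{-c_0}$.

(ii) Let $\rho=0$, $L\le n^{1/3}$ and $\alpha\ge1/2$, and let $\sup_tEe^{\lambda X^Tg(t)}$ be bounded for every $\lambda>0$. Fix $\tau\in(0,1/4)$, and suppose that
$$ng_{cj}^2\ge L^{2\tau}\quad(j\in\mathcal S_c),\qquad n\|g_{nj}\|^2\ge L^{1/2+2\tau}\quad(j\in\mathcal S_n).$$
Then $\hat{\mathcal S}_c=\{j:n\hat g_{cj}^2>L^\tau\}$ and $\hat{\mathcal S}_n=\{j:S_j>L+L^{1/2+\tau}\}$ misclassify at most $pL^{-\tau/3}$ covariates.

**Remark 2.** Up to the factor $L^{2\tau}$, the squared signal sizes in (ii) are $1/n$ and $\sqrt L/n$. These are the detection rates for one scalar and for one $L$-dimensional mean in Gaussian noise [12]. For $L\asymp n^{1/5}$ the signals are of order $n^{-1/2}$ and $n^{-9/20}$, against $n^{-2/5}(\log n)^{1/2}$ in [3]. Neither sparsity nor $\mathcal S_n\subset\mathcal S_c$ is needed. On the other hand, [3] allows much larger $p$, and (ii) tolerates a vanishing fraction of errors.

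## 4. Other models

The paper [3] also treats additive models and varying coefficient models with an index variable. Theorem 1(i) has no analogue for them when the covariates and the index are fixed in time. Their partial likelihood depends only on $n$ linear predictors, modulo a common shift. With $n$ or more parameters it is constant along a line, so it has no unique maximizer. When the index is time, each subject serves as a control for many different values of the coefficient vector, and this is what permits $pL>n$.

## 5. Proofs

By a linear change of variables we take $\Sigma=I$, until we return to individual coordinates in the proof of Theorem 3. Statements about the sample hold on an event whose probability tends to one.

### 5.1. Preliminaries

Let $\mu$ be the law of $X$. A standardized log-concave variable has exponential tails and density at most one, and it is positive with probability at least $1/e$. We also use two deeper results.

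**(K)** (Klartag [13].) A log-concave law on $\mathbb R^p$ with covariance at most $\sigma^2I$ has Poincaré constant at most $C\sigma^2\log p$. If its covariance is $I$, its density is at most $(C\log p)^{p/2}$.

Consequently a 1-Lipschitz function lies within $\sigma\log^2n$ of its mean and of its median w.o.p. In particular, $\big||X_i|-\sqrt p\big|\le2\log^2n$ w.o.p.

**(A)** (Adamczak et al. [14, Theorem 3.6 and Proposition 4.4].) Let $p\le n\le e^{\sqrt p}$. With probability at least $1-2e^{-c\sqrt p}$, for every $d$ and every $y$ with at most $d$ non-zero entries,
$$\Big|\sum_iy_iX_i\Big|\le C(\sqrt p+\sqrt d\log n)|y|,$$
and $\|n^{-1}\sum_iX_iX_i^T-I\|\le C\sqrt{p/n}\log n$.

Given a failure at time $t$, the covariate has law
$$\mu_t(dx)=c_t^{-1}P(T\ge t\mid X=x)\,e^{x^Tg(t)}\mu(dx),$$
where $c_t$ is the normalizing constant. This law is log-concave, because the cumulative hazard is convex in $x$. Let $\bar x_t$ and $V_t$ be its mean and covariance.

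Assumption G gives $E|X^Tg(t)|\le C$, and hence $|g(t)|\le C$. Together with $P(T=1)\ge c$, this gives $c\le c_t\le C$. Thus $d\mu_t/d\mu$ is bounded in $L_2(\mu)$, and the Cauchy–Schwarz inequality yields
$$\mu_t(\mathcal A)\le C\mu(\mathcal A)^{1/2},\qquad|\bar x_t|\le C,\qquad cI\preceq V_t\preceq CI.\tag{3}$$
The lower bound on $V_t$ follows by applying the first inequality to thin slabs. By (K), $\mathrm{Var}_\mu(x^TAx)\le C\|A\|_F^2\log n$ for every matrix $A$. So Cauchy–Schwarz also yields
$$\|V_t-I\|_F^2\le C\log n.\tag{4}$$

Put $\xi_i=\delta_i(X_i-\bar x_{T_i})$ and $\mathcal T=(T_i,\delta_i)_{i\le n}$. Given $\mathcal T$, the $\xi_k$ are independent, centered and log-concave, with covariances $V_{T_k}$.

By the stability of B-splines [15], the eigenvalues of $G$ are of order $m$. Also, the coefficients $\theta^{(l)}$ of a vector spline $\theta$ satisfy $\sum_l|\theta^{(l)}|\le CL\int|\theta|$.

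Cut each knot interval into $2r$ equal parts. W.o.p. each part contains between $cm$ and $Cm$ failures. Lagrange interpolation then gives, for every knot interval $\mathcal I$, every vector spline $\theta$ and $d=1,2$,
$$\sum_{T_k\in\mathcal I}|\theta(T_k)|^d\asymp m\sup_{\mathcal I}|\theta|^d\asymp n\int_{\mathcal I}|\theta|^d.\tag{5}$$

We need three general lemmas.

**Lemma 1.** Consider splines of order $r$ with integer knots, and either

(a) their restrictions to an interval $\mathcal I$ of $N$ knot intervals, a space of dimension $d=N+r-1$; or

(b) the span of $d=N$ consecutive B-splines, on their joint support $\mathcal I$ of length $N+r-1$.

In both cases there is a basis $\phi=(\phi_1,\dots,\phi_d)^T$ with $\int_{\mathcal I}\phi\phi^T/|\phi|^2\,dx=(|\mathcal I|/d)I$.

**Lemma 2.** Let $\beta_k\in\mathbb R^d$ be functions of $\mathcal T$ with $\sum_k\beta_k\beta_k^T=I$ and $|\beta_k|^2\le C/m$. Given $\mathcal T$, the squared Wasserstein distance $W_2^2$ between $\sum_k\beta_k\xi_k^T$ and a standard Gaussian $d\times p$ matrix is at most $Cd\log^2n$.

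**Lemma 3.** Fix $C_0$. For every set $J$ of at most $C_0p/\log n$ subjects and every $y\in\mathbb R^J$, there is $\Delta\in\mathbb R^p$ with
$$\Delta^TX_i=y_i\quad(i\in J),\qquad|\Delta^TX_i|\le M_n|y|/\sqrt p\quad(i\notin J).$$

### 5.2. A weighted smoother

Suppose that $\rho<1$. Fix a small $\epsilon\in(0,c_L)$, and put
$$a^2=2(1-\epsilon)\log L,\qquad\eta=\epsilon^2/20.$$
The sequences $e_n$ and $M_n$ may depend on $\epsilon$. The constants $c$ and $C$ do not.

**Lemma 4.** For all small $\epsilon$ there is a deterministic matrix $H$ with $cG\preceq H\preceq G$ such that
$$H=n\int\omega^2BB^Tf,\qquad\text{where}\quad\omega=\min(1,a/\sqrt\kappa),\quad\kappa=pB^TH^{-1}B.\tag{6}$$
If $pv\le a^2$ everywhere, we may take $H=G$.

It follows that $pv\le\kappa\le C\log L$ and $\omega\ge c$. Put $b=\omega\sqrt\kappa=\min(\sqrt\kappa,a)$. Taking traces gives $n\int b^2f=pL=n\int pvf$, and hence
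$$\int\{b^2-\min(pv,a^2)\}f=\int(pv-a^2)_+f.\tag{7}$$
The integrand on the left is non-negative.

Call a knot interval *regular* if $\omega\equiv1$ on it. Let $L_0$ be the number of irregular intervals. Define
$$K(t,t')=B(t)^TH^{-1}B(t')\omega(t'),\qquad h(t)=\sum_kK(t,T_k)\xi_k,\qquad\tilde g=g^*+h.$$
When $\omega\equiv1$, $h$ is an oracle version of the smoothed Schoenfeld residuals of Grambsch and Therneau [16]. We have
$$|K|\le C/m,\qquad n\int K(t,\cdot)^2f=\kappa(t)/p,\qquad p|K(t,t')|\le a\sqrt{\kappa(t)}.\tag{8}$$
A subscript $k$ on a function of time means evaluation at $T_k$.

Let $\hat H=\sum_k\omega_k^2B(T_k)B(T_k)^T$. These matrices are banded, so Bernstein's inequality gives $\|\hat H-H\|+\|\hat G-G\|\le\sqrt m\log n$. Hence
$$\sum_kK(t,T_k)^2=\{1+O(M_nm^{-1/2})\}\kappa(t)/p.$$
Given $\mathcal T$, $h(t)$ is centered and log-concave, with covariance at most $CI/m$. By (K) and (4),
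$$|h_k|^2=\kappa_k+O(e_n),\qquad|h_k^T\bar x_{T_k}|\le1.\tag{9}$$
The coefficients $h^{(l)}$ of $h$ have norm at most $M_n$, by (5), (9) and local stability. So for every spline $\theta$,
$$\Big|\sum_k\omega_k\theta_k^T(\omega_kh_k-\xi_k)\Big|=\Big|\sum_{l,l'}(\hat H-H)_{ll'}\theta^{(l)T}h^{(l')}\Big|\le M_nm^{-1/2}\sum_k|\theta_k|.\tag{10}$$

Next we describe the risk set at a failure time $t=T_k$. Fix $\lambda\in(0,1]$, and put
$$\theta^\circ=\lambda\omega_kh_k+g^*(t)-g(t),\qquad s=\lambda^2b_k^2/p,\qquad z=x-\bar x_t,\qquad z_i=X_i-\bar x_t.$$
With $\mathcal B=\{|x|\le\sqrt p+2\log^2n\}$, define
$$\psi(\theta)=\log\int_{\mathcal B}e^{\theta^Tz-s|z|^2/2}d\mu_t,\qquad w_\theta(x)=I_{\mathcal B}(x)\,c_t^{-1}e^{g(t)^Tx+\theta^Tz-s|z|^2/2-\psi(\theta)}.$$
Let $w_i=Y_i(t)w_{\theta^\circ}(X_i)$, and let
$$A_k=\log(nc_t)-g(t)^T\bar x_t-g^*(t)^T\xi_k=\log n-g^*(t)^T\xi_k+O(1).$$
We have $s|z_i|^2=sp+O(M_np^{-1/2})$. So uniformly in $\theta=\lambda\omega_kh_k+u\in\mathbb R^p$,
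$$F_k(g^*(t)+\theta)=A_k+\frac{\lambda^2b_k^2}2+\psi(\theta^\circ)-\theta^T\xi_k+\log\frac1n\sum_iw_ie^{u^Tz_i}+O(M_np^{-1/2}).\tag{11}$$

**Lemma 5.** Let $\nu>0$ be such that $\sup_tEe^{(1+\nu)X^Tg(t)}$ is bounded, and let $1\le R\le L$. Suppose that
$$d_n:=(R/L)^{1/2}+p^{-1/4}+L^{-\alpha}+\sup_t\big\{e^{(1+\nu)b(t)^2/2}/R\big\}^{\nu/2}\le e_n.$$
Then at every failure time, $|\psi(\theta^\circ)|+|n^{-1}\sum_i(w_i\wedge R)-1|\le M_nd_n$, and for all $u\in\mathbb R^p$,
$$\log\frac{\sum_i(w_i\wedge R)e^{u^Tz_i}}{\sum_i(w_i\wedge R)}\ge\lambda\omega_ku^Th_k+\frac{\Upsilon(|u|)}{M_n}-M_nd_n^2.$$

The lemma applies with $\nu=\epsilon/2$ and $R=L^{1-\eta}$, because $b\le a$. With (9) and (11), it gives for all $\theta\in\mathbb R^p$
$$F_k(g^*(T_k)+\theta)\ge A_k-\frac{\lambda^2b_k^2}2+\theta^T(\lambda\omega_kh_k-\xi_k)+\frac{\Upsilon(|\theta-\lambda\omega_kh_k|)}{M_n}-e_n.\tag{12}$$

A few subjects may dominate the risk sets at $\tilde g$. The last lemma removes their influence. Put $\chi_0=\log L+b\sqrt\kappa-b^2/2$, and define
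$$\chi=\begin{cases}\chi_0-2\eta\log L&\text{on regular intervals,}\\ \chi_0+(2\epsilon/\inf\omega)\log L&\text{on irregular intervals.}\end{cases}$$

**Lemma 6.** There is a spline $g^\dagger$ such that $|g^{*T}X_i|$, $|\tilde g^TX_i|$ and $|g^{\dagger T}X_i|$ are at most $M_n$ for all $i$ and $t$, and such that the following hold at all but $ne_n$ failure times $T_k$:

(a) $g^{\dagger T}X_k\ge\tilde g^TX_k-e_n$;

(b) $g^{\dagger T}X_i\le\min(\tilde g^TX_i,\chi)+e_n$ for all $i$;

(c) $\sum_i\exp(g^{\dagger T}X_i)\le2mL^\epsilon e^\chi$, if $T_k$ lies in an irregular interval.

### 5.3. Proof of Theorem 1(i)

For $\theta\in\mathbb R^p$, define
$$\mathcal D_k(\theta)=F_k(g^*(T_k)+\theta)-A_k+b_k^2/2-\theta^T(\omega_kh_k-\xi_k).$$
Use (12), first with $\lambda=1$ and then with a fixed $\lambda<1$. This gives
$$\mathcal D_k(\theta)\ge\Upsilon(|\theta-\omega_kh_k|)/M_n-e_n,\tag{13}$$
$$\mathcal D_k(\theta)\ge(1-\lambda)^2b_k^2/2-e_n\qquad\text{if }|\theta|\le\lambda b_k.\tag{14}$$

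*Lower bound.* We split $F_k$ as $\omega_kF_k+(1-\omega_k)F_k$. The first part is controlled by (10) and (13). For the second part, we compare each failure with the failures that immediately follow it.

Number the $D$ failures in order of time, and let $q=\lfloor mL^{-\epsilon}\rfloor$. We always have $F_k\ge0$. For $k\le D-q$, Jensen's inequality gives
$$F_k(y)\ge\log q+y^T\Big(\frac1q\sum_{j=1}^qX_{k+j}-X_k\Big).$$
Let $\varphi_l(k)=(1-\omega_k)B_l(T_k)I\{1\le k\le D-q\}$. This sequence has bounded variation, since $\kappa$ is piecewise polynomial. Therefore the coefficients of the $X_k$ in
$$\sum_k\varphi_l(k)\Big(\frac1q\sum_{j=1}^qX_{k+j}-X_k\Big)$$
are bounded by one and have absolute sum at most $Cq$. At most $Cm$ of them are non-zero. By (A), this vector has norm at most $M_n\sqrt{pq}\le me_n$.

If $\omega_k<1$, then $b_k=a$, and so
$$\log q=A_k-b_k^2/2+g^*(T_k)^T\xi_k-2\epsilon\log L+O(1).$$
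Moreover, $\sum_k(1-\omega_k)g^*(T_k)^T\xi_k=O_p(\sqrt n)$. Put $F_0=\sum_k(A_k-b_k^2/2)$. Collecting these bounds, we obtain for every spline $\theta$
$$F(g^*+\theta)\ge F_0+\sum_k\omega_k\mathcal D_k(\theta_k)-ne_n\Big(1+\int|\theta|\Big)-C\epsilon mL_0\log L.\tag{15}$$

By (5), (9) and (13), the right side is at least $F_0+nM_n^{-1}\int|\theta|-nM_n$. So $F$ is coercive and has a minimizer $\hat g=g^*+\hat\theta$. The minimizer is unique, since a convex analytic function with two minimizers is constant on the line through them. ∎

### 5.4. Proof of Theorem 2

*Upper bound.* We claim that, at the non-exceptional failure times of Lemma 6,
$$F_k(g^\dagger(T_k))\le A_k-b_k^2/2+(\omega_k\kappa_k-h_k^T\xi_k)+e_n+C\epsilon\log L\cdot I\{T_k\text{ irregular}\}.\tag{16}$$
On irregular intervals this follows from (a), (c) and (9).

On regular intervals, take $\lambda=1$ and $u=(g^\dagger-\tilde g)(T_k)$ in (11). For subjects at risk we have $\log w_i=\tilde g(T_k)^TX_i-\kappa_k/2+O(1)$, and $e^{\chi-\kappa/2}=L^{1-2\eta}=o(R)$. So (b) gives $w_ie^{u^TX_i}\le(w_i\wedge R)(1+e_n)$. Now (16) follows from (a) and Lemma 5.

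The exceptional times contribute at most $ne_n$ in total. Next, write $\sum_kh_k^T\xi_k$ as a double sum over failures. Its diagonal part is $\sum_k\omega_k\kappa_k+O(ne_n)$. Given $\mathcal T$, its off-diagonal part has mean zero and variance at most $Cp\sum_{k,k'}K(T_k,T_{k'})^2\le Cn\log n$. Therefore
$$F(\hat g)\le F(g^\dagger)\le F_0+ne_n+C\epsilon mL_0\log L.$$
Comparison with (15) gives first $\int|\hat\theta|\le M_n$, and then
$$\sum_k\omega_k\mathcal D_k(\hat\theta_k)\le ne_n+C\epsilon mL_0\log L.\tag{17}$$

*Part (i).* By (2), for small $\epsilon$ we have $pv\le a^2-c\log L$ on $[L^{-1/2},1-L^{-1/2}]$. So the right side of (7) is at most $M_nL^{-1/2}$.

The function $\kappa$ is $CL\log L$-Lipschitz on each knot interval. Hence each irregular interval inside $[L^{-1/2},1-L^{-1/2}]$ contributes at least $cL^{-1}\log L$ to the left side of (7). It follows that $L_0\le M_nL^{1/2}$.

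Now (13) and (17) give $\sum_k\Upsilon(|\hat\theta_k-\omega_kh_k|)\le ne_n$. Since $\omega_k=1$ for all but $ne_n$ failures, this implies $\sum_k|\hat\theta_k-h_k|\le ne_n$. By (5), $\int|\hat\theta-h|\le e_n$.

Apply Lemma 2 with $\beta_k=\hat H^{-1/2}\omega_kB(T_k)$, and couple $\Xi=\sum_k\beta_k\xi_k^T$ with $\Xi_0$. We have $h=\Xi^T\hat H^{1/2}H^{-1}B$. Square roots and inverses are Lipschitz in the Frobenius norm on matrices with spectrum in $[c,C]$, and $\|H-G\|_F^2\le Cm^2L_0$. So
$$\|\hat H^{1/2}H^{-1}-\hat G^{-1/2}\|_F^2\le M_nm^{-1}(L/m+L_0).$$
Since $\int|A^TB|^2\le C\|A\|_F^2/L$ for every matrix $A$, we obtain
$$E\Big[\int|h-\mathbb Z|^2\,\Big|\,\mathcal T\Big]\le M_n(1/m+L_0/L).\tag{18}$$
Together with Assumption G, this proves (i).

*Part (ii).* By (2) and the equicontinuity of $f$, we have $pv\ge(2+c)\log L$ on a set of measure at least $c$. So both sides of (7) are at least $c\log L$. The left integrand is at most $C\log L$. Hence
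$$b^2\ge pv+c\log L$$
on a deterministic set $\mathcal A$ of measure at least $c$. This set contains at least $cn$ failure times.

Choose $\lambda<1$, independently of $\epsilon$, such that $\lambda^2b^2\ge(1+c)pv$ on $\mathcal A$. By (14), each $T_k\in\mathcal A$ with $|\hat\theta_k|\le\lambda b_k$ contributes at least $c\log L$ to (17). All other terms are at least $-e_n$. So there are at most $C\epsilon n$ such times. Taking $\epsilon$ small and using $|g-g^*|\le e_n$ completes the proof. ∎

### 5.5. Proof of Theorem 1(ii)

Fix a small $\epsilon>0$, and choose $N$ with $(r-1)/N<\epsilon$. Take $N$ consecutive interior B-splines on whose joint support $\mathcal I$ we have $f=f_*+o(1)$. Let $\phi$ be the rescaled basis of Lemma 1(b), and put $u=\phi/|\phi|$. Then
$$n\int_{\mathcal I}uu^Tf\preceq(1+\epsilon)mf_*I.\tag{19}$$
Let $\mathcal E$ be the set of subjects who fail in $\mathcal I$. We construct a $p\times N$ matrix $W^\dagger$ such that
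$$W^{\dagger T}X_k=u(T_k)\quad(k\in\mathcal E),\qquad|W^{\dagger T}X_i|<1\quad(i\notin\mathcal E).\tag{20}$$

This suffices. The spline $\theta=W^\dagger\phi$ vanishes outside $\mathcal I$. For $k\in\mathcal E$, Cauchy–Schwarz gives $\theta_k^TX_i\le|\phi(T_k)|=\theta_k^TX_k$ for all $i$. The inequality is strict for the subjects censored at time one. So $F$ decreases strictly in the direction $\theta$ from every point.

*Interpolation.* Condition on $\mathcal E$. Its size $d$ is $(1+o(1))n\int_{\mathcal I}f\asymp p/\log n$. Number its members $1,\dots,d$ in order of their labels, so that they are i.i.d. The other $X_i$ are independent of them, with density at most 2 relative to $\mu$.

Let $\bar V=E\xi_k\xi_k^T$, which satisfies the bounds on $V_t$ in (3) and (4). Put $Z_k=\bar V^{-1/2}\xi_k$. Then $EZ_kZ_k^T=I$ and $EZ_ku_k^T=0$, and linear functionals of $Z_k$ have exponential tails.

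Let $\Pi_k$ be the projection onto the orthogonal complement of $Z_1,\dots,Z_{k-1}$. Put $W_0=0$ and
$$W_k=W_{k-1}+\frac{\Pi_kZ_k(u_k-W_{k-1}^TZ_k)^T}{|\Pi_kZ_k|^2}.$$
Then $W_d^TZ_k=u_k$ for all $k$, and the increments are mutually orthogonal. Let $D_k$ be the $k$th increment, multiplied by the indicator of the event
$$\|W_{k-1}\|_F\le(d/p)^{1/4},\qquad|W_{k-1}^TZ_k|\le\log^2n,\qquad\big||\Pi_kZ_k|-\sqrt{p-k+1}\big|\le\log^3n.$$
Given the past and the first condition, the other two hold w.o.p., by (K) and (3). Also $E\sum_k\|D_k\|_F^2\le3d/p$. By Markov's inequality and induction on $k$, all the indicators equal one with probability tending to one.

Write $E_k$ for expectation given the past. We have
$$E_k\,\Pi_kZ_k(u_k-W_{k-1}^TZ_k)^T=-\Pi_kW_{k-1}=0.$$
The denominator in $D_k$ is constant up to a factor $1+O(e_n)$. Applying Cauchy–Schwarz in each direction gives $\|E_kD_k\|\le e_n/p$. Thus $W_d$ differs from the martingale $\mathcal M=\sum_k(D_k-E_kD_k)$ by at most $e_n$ in norm.

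*The other subjects.* For a unit vector $e\in\mathbb R^N$, let $Q=\sum_kE_k(D_kee^TD_k^T)$. Then $\|Q\|\le C/p$, and by (19),
$$\operatorname{tr}Q\le(1+o(1))\frac dp\{E(e^Tu_1)^2+o(1)\}\le\frac{1+\epsilon+o(1)}{2\rho\log L}.$$
For $i\notin\mathcal E$, the vector $z=\bar V^{-1/2}X_i$ is independent of $Q$. By (K) and (4), $z^TQz\le\operatorname{tr}Q+e_n$ w.o.p.

Given $z$ with $|z|\le C\sqrt p$, the increments of $z^T\mathcal Me$ have conditional exponential tails of scale $M_n/\sqrt p$. A third-order expansion therefore gives, for $0\le\lambda\le C\log n$,
$$E\big[\exp\{\lambda z^T\mathcal Me-\lambda^2z^TQz/2\}\mid z\big]\le\exp(dM_np^{-3/2})\le2.$$
Hence
$$P(z^T\mathcal Me>1-3\epsilon)\le L^{-\rho(1-3\epsilon)^2/(1+\epsilon)+o(1)},$$
which is at most $e_n/L$ for small $\epsilon$.

Put $W=\bar V^{-1/2}W_d$, and let $e$ run over an $\epsilon$-net of the unit sphere in $\mathbb R^N$. It follows that at most $me_n$ subjects outside $\mathcal E$ have $|W^TX_i|>1-\epsilon$. By independence, $|W^TX_i|\le M_n$ for all $i\notin\mathcal E$.

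*Correction.* For $k\in\mathcal E$ we have $W^TX_k=u_k+W^T\bar x_{T_k}$. The matrix $d^{-1}\sum_{k\in\mathcal E}\bar x_{T_k}\bar x_{T_k}^T$ lies within $O_p(d^{-1/2})$ of its mean in Frobenius norm, and this mean has bounded trace. With $\|Q\|\le C/p$, we obtain $\sum_{k\in\mathcal E}|W^T\bar x_{T_k}|^2\le de_n$.

Apply Lemma 3 to each column of $W$. Use the targets $-W^T\bar x_{T_k}$ on $\mathcal E$, and $-W^TX_i$ on the at most $me_n$ exceptional subjects. Their total squared norm is at most $pe_n$, so all other values change by at most $e_n$. This gives (20). ∎

### 5.6. Proof of Theorem 3

Since $\max_j\sup_t|\mathbb Z_j(t)|\le M_nm^{-1/2}$, Theorem 2(i) gives $\max_j\|\hat g_j-g_j\|_1\le e_n$. This proves (i).

In (ii) we have $pv=o(\log L)$ uniformly, so $H=G$ and $L_0=0$. Take $R=L^{\tau/8}$ and a large $\nu$ in Lemma 5. Since $p\ge m\ge L^2$, we get $d_n^2\le CR/L$.

The bound (22) in Appendix B now holds for every fixed $\lambda>0$, and $p|K|=o(\log L)$. The grid argument there gives $\max_i\sup_t\tilde g(t)^TX_i\le(\tau/16)\log L$. So no weight $w_i$ exceeds $R$.

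Put $u=\hat g-\tilde g$. By (10), (11) and Lemma 5,
$$0\ge F(\hat g)-F(\tilde g)\ge M_n^{-1}\sum_k\Upsilon(|u_k|)-M_nm^{-1/2}\sum_k|u_k|-M_nmR.$$
Hence $\sum_k\Upsilon(|u_k|)\le M_nmR$. By (5), $\sup|u|\le M_nR$, and therefore $\sum_k|u_k|^2\le M_nmR^2$.

Now return to the original coordinates, and use (18) and $\alpha\ge1/2$. For both $\hat g-g^*-\mathbb Z$ and $g-g^*$, the quantity $\sum_k|\cdot|^2+n\int|\cdot|^2$ is at most $M_npL^{\tau/4}$. So outside a set of at most $pL^{-\tau/3}$ indices, the contribution of coordinate $j$ is at most $L^{2\tau/3}$. Consider such a $j$.

The conditional variance of $\int\mathbb Z_j$ is at most $C/n$. So $\sqrt n|\hat g_{cj}-g_{cj}|\le CL^{\tau/3}$, and the constant part is classified correctly.

For the non-constant part, write $[\varphi]^2=\min_y\sum_k\{\varphi(T_k)-y\}^2$ and $\Omega=\Sigma^{-1}$. Given $\mathcal T$, $[\mathbb Z_j]^2/\Omega_{jj}$ is $\chi^2_{L-1}$. Gaussian tail bounds give, simultaneously in $j$,
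$$[g_j+\mathbb Z_j]^2=[g_j]^2+\Omega_{jj}L+O\{([g_j]+\sqrt L)\log n\}.$$
We also have $[\hat g_j]=[g_j+\mathbb Z_j]+O(L^{\tau/3})$. By (5), $[g_j]\ge c\sqrt n\|g_{nj}\|-CL^{\tau/3}$. By (A), $\hat\Omega_{jj}/\Omega_{jj}=1+O(M_nL^{-1/2})$.

Thus $\sqrt{S_j}\le\sqrt L+CL^{\tau/3}$ for $j\notin\mathcal S_n$, and $\sqrt{S_j}\ge\sqrt L+cL^{2\tau}$ for $j\in\mathcal S_n$. The threshold separates the two cases. ∎

## 6. Concluding remarks

We have located the existence threshold and the threshold for classical behavior of the spline estimator in time-varying coefficient Cox models. Both are of order $n\log L$ parameters, and they differ for every spline order $r\ge2$.

In the middle phase we have proved error inflation, but we have not found the limit law. Equation (6) suggests a Gaussian approximation with $H$ in place of $G$. We have not treated the critical values of $\rho$, or discrete or time-dependent covariates. The thresholds are first-order statements in $\log L$, and their accuracy at practical sample sizes remains to be studied.

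## Appendix A. Properties of the basis functions

**The constant $\Lambda_r$ and (2).** The function $\sigma_r$ has period one and mean $\sum_l(\mathsf G^{-1})_{0l}\mathsf G_{l0}=1$. On a knot interval, it is a positive definite quadratic form in a basis of the polynomials of degree less than $r$. So it has degree exactly $2r-2$, which gives $\Lambda_1=1$ and $\Lambda_r>1$ for $r\ge2$. For $r=2$ it is convex between knots, so
$$\Lambda_2=(\mathsf G^{-1})_{00}=\frac1{2\pi}\int_0^{2\pi}\frac{3\,dx}{2+\cos x}=\sqrt3.$$

The spectra of $\mathsf G$ and $G/\{mf(t)\}$ lie in a fixed interval $[c,C]$. Approximate $1/x$ uniformly on this interval by a polynomial. Both matrices are banded, so the resulting quadratic forms involve only boundedly many entries near $t$. By equicontinuity, these entries agree up to $o(1)$. This proves (2).

**Proof of Lemma 1.** For $r=1$, take the indicators of the knot intervals. For $r\ge2$ we use the existence theorem for Tyler's scatter functional [10, 17]:

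*If a law $P$ on $\mathbb R^d\setminus\{0\}$ satisfies $P(V)<\dim V/d$ for every proper non-zero subspace $V$, then $\int Axx^TA^T/|Ax|^2\,dP=I/d$ for some invertible $A$.*

Let $P$ be the law of the B-spline vector at a uniform point of $\mathcal I$. Up to a null set, this vector lies in $V$ on a union of $j$ knot intervals. By local linear independence, $V$ contains the coordinate vectors of all B-splines that are active on those intervals.

In case (a), either $j=0$ or $j+r-1\le\dim V<N+r-1$. So $j/N<\dim V/(N+r-1)$.

In case (b), at least $N-\dim V\ge1$ B-splines are inactive. Their supports cover at least $N-\dim V+r-1$ intervals. So $j\le\dim V$, and $j/(N+r-1)<\dim V/N$. ∎

**Proof of Lemma 4.** Since $\rho<1$, we can fix $N$ such that, for all small $\epsilon$ and large $n$,
$$\{1+(r-1)/N\}/(mf_*)\le a^2/p.$$
Split $[0,1]$ into blocks of between $N$ and $2N$ knot intervals. On each block, take the rescaled basis $\phi$ of Lemma 1(a), and put $w=c_1/(f|\phi|^2)$. For a suitable constant $c_1$ we have $c\le w\le1$.

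Let $H_0=n\int wBB^Tf$. Then $B(t)^TH_0^{-1}B(t)$ is the supremum of $\varphi(t)^2/(n\int w\varphi^2f)$ over scalar splines $\varphi$. Restricting the integral to the block containing $t$ gives
$$w(t)B(t)^TH_0^{-1}B(t)\le\frac{1+(r-1)/N}{mf(t)}\le\frac{a^2}p.$$

Let $\Phi(H)$ be the right side of the equation in (6). The map $\Phi$ is continuous and order preserving. We have $\Phi(G)\preceq G$, and the last display gives $\Phi(H_0)\succeq H_0$. So the iterates of $\Phi$ starting from $G$ decrease to a fixed point $H\succeq H_0\succeq cG$. ∎

## Appendix B. Proofs of technical lemmas

**Proof of Lemma 2.** We adapt the argument of Courtade, Fathi and Pananjady [18]. By their Theorem 2.4, a centered vector $\xi$ with a density and Poincaré constant $C_P$ has a Stein kernel $\tau$ with $E\|\tau\|_F^2\le C_PE|\xi|^2$. So $\xi_k$ has a Stein kernel $\tau_k$ with $E\tau_k=V_{T_k}$ and $E\|\tau_k\|_F^2\le Cp\log n$.

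The conditional expectation of $\sum_k\beta_k\beta_k^T\otimes\tau_k$, given $\sum_k\beta_k\otimes\xi_k$, is a Stein kernel for that sum. Ledoux, Nourdin and Peccati [19] showed that $W_2^2\le E\|\tau-I\|_F^2$ for any Stein kernel $\tau$. By independence and (4),
$$W_2^2\le Cp\log n\sum_k|\beta_k|^4+C\log n\sum_{k,k'}(\beta_k^T\beta_{k'})^2\le Cd\log^2n.\qquad∎$$

**Proof of Lemma 3.** This is a version of the dual certificate of Candès and Tao [20]. Let $d=\lceil C_0p/\log n\rceil$. For a fixed unit vector $x\in\mathbb R^n$, the sum $\sum_ix_iX_i$ is log-concave with covariance $I$. By the density bound in (K),
$$P\Big(\Big|\sum_ix_iX_i\Big|\le\sqrt p/\log n\Big)\le(C/\log n)^{p/2}.$$
The $2d$-sparse unit vectors have a $1/n$-net of size $e^{O(p)}$. With (A), this gives for all $2d$-sparse $x$
$$\sqrt p\,|x|/M_n\le\Big|\sum_ix_iX_i\Big|\le M_n\sqrt p\,|x|.$$

Let $\mathcal N=\{x:\sum_ix_iX_i=0\}$. For $x\in\mathcal N$, split the entries outside $J$ into blocks of size $d$, in decreasing order of magnitude. Apply the lower bound to $J$ together with the first block, and the upper bound to the other blocks. This gives
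$$|x_J|\le M_nd^{-1/2}\sum_{i\notin J}|x_i|.$$
So $x_{J^c}\mapsto-y^Tx_J$, for $x\in\mathcal N$, is a well-defined functional on a subspace of $\ell_1$, with norm at most $M_n|y|/\sqrt p$. Its Hahn–Banach extension completes $y$ to a vector in $\mathcal N^\perp$ whose other entries obey the required bound. Every vector in $\mathcal N^\perp$ has the form $(\Delta^TX_i)_{i\le n}$. ∎

**Proof of Lemma 5.** Let $Q_\theta$ be the law of $z$ with density $I_{\mathcal B}e^{\theta^Tz-s|z|^2/2-\psi(\theta)}$ relative to $\mu_t$. It is log-concave, with mean $\nabla\psi(\theta)$ and covariance $\nabla^2\psi(\theta)$. Tilts of this form underlie Eldan's stochastic localization [21].

*Step 1: Gaussian tilts.* Let $\theta\sim N(0,sI)$. Write $\langle\cdot\rangle$ for integration against $\mu_t\otimes\mu_t$ over $\mathcal B^2$, and put $U=z^Tz'$. Since $s\sqrt p\to0$, exponential tails give $\langle|U|^je^{s|U|}\rangle\le Cp^{j/2}$ for $j\le3$.

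The complement of $\mathcal B$ has $\mu_t$-measure smaller than any power of $1/n$. Gaussian integration and expansion of $e^{sU}$ therefore give
$$Ee^{\psi(\theta)}=\mu_t(\mathcal B),\qquad Ee^{2\psi(\theta)}=\langle e^{sU}\rangle=1+O(s\sqrt p),$$
$$Ee^{2\psi(\theta)}|\nabla\psi(\theta)-\theta|^2=\big\langle e^{sU}\{U-(s-s^2)|z+z'|^2+sp\}\big\rangle=s\|V_t-I\|_F^2+O(s^2p^{3/2}),$$
$$Ee^{(1+\nu)\psi(\theta)}\int w_\theta^\nu\,dQ_\theta\le Ce^{\nu(1+\nu)sp/2}.$$
So there is a set $\mathcal G$ of Gaussian measure at least $0.9$ on which
$$|\theta|^2\le2sp,\qquad|\psi(\theta)|+|\nabla\psi(\theta)-\theta|\le M_np^{-1/4},\qquad\int w_\theta^\nu\,dQ_\theta\le Ce^{\nu(1+\nu)sp/2}.$$

*Step 2: curvature.* Moment comparison for log-concave laws gives, for all vectors $e,u$,
$$\Big|\frac d{dy}\log e^T\nabla^2\psi(\theta+yu)e\Big|\le C\{u^T\nabla^2\psi(\theta+yu)u\}^{1/2}.\tag{21}$$
This is the self-concordance used by Bubeck and Eldan [22].

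The density of $Q_0$ relative to $\mu_t$ is at most $2L$, and it equals $1+O(e_n)$ w.o.p. So $|\nabla\psi(0)|\le1$ and $cI\preceq\nabla^2\psi(0)\preceq CI$. For $\theta\in\mathcal G$,
$$\int_0^1\{\theta^T\nabla^2\psi(y\theta)\theta\}^{1/2}dy\le\{\theta^T(\nabla\psi(\theta)-\nabla\psi(0))\}^{1/2}\le C\sqrt{\log n}.$$
By (21), the eigenvalues of $\nabla^2\psi(\theta)$ lie in $[1/M_n,M_n]$.

*Step 3: transfer to $\theta^\circ$.* Condition on $\mathcal T$. By Lemma 2 with $d=1$, the law of $\lambda\omega_kh_k$ is within $M_nm^{-1/2}$ of $N(0,sI)$ in $W_2$. So its distance to $\mathcal G$ has median at most $M_nm^{-1/2}$. By (K), this distance is at most $M_nm^{-1/2}$ w.o.p.

Thus, simultaneously in $k$, we have $\theta^\circ=\theta+u$ with $\theta\in\mathcal G$ and $|u|\le M_n(m^{-1/2}+L^{-\alpha})$. By (21), the function $y\mapsto\{u^T\nabla^2\psi(\theta+yu)u\}^{-1/2}$ is $C$-Lipschitz, and its value at zero tends to infinity. Using (21) again, the Hessian changes by a factor $1+o(1)$ for $0\le y\le2+\nu$.

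Consequently $Q=Q_{\theta^\circ}$ has covariance eigenvalues in $[1/M_n,M_n]$, and
$$|\psi(\theta^\circ)|+|\nabla\psi(\theta^\circ)-\lambda\omega_kh_k|\le M_nd_n.$$
By Cauchy–Schwarz,
$$\int w_{\theta^\circ}^{\nu/2}dQ\le C\Big(\int w_\theta^\nu dQ_\theta\int e^{(2+\nu)u^Tz}dQ_\theta\Big)^{1/2}\le Ce^{\nu(1+\nu)sp/4}.$$
Hence $Q(w_{\theta^\circ}>R)\le Cd_n$.

*Step 4: the empirical risk set.* Consider the events $\{T\ge t,\ X\in\mathcal B\cap\mathcal B'\cap\mathcal H\}$, where $\mathcal B'$ is a ball and $\mathcal H$ is a half-space, either of which may be the whole space. This class has VC dimension $O(p)$. The relative VC inequality [23, Theorem 5.1] gives, uniformly over it,
$$|P_n\mathcal A-P\mathcal A|\le C\{(P\mathcal A\cdot p\log n/n)^{1/2}+p\log n/n\}.$$

Let $\hat Q$ put mass $(w_i\wedge R)/n$ at $z_i$. The superlevel sets of $w_{\theta^\circ}$ are balls intersected with $\mathcal B$. Integrating the last inequality over the levels in $[0,R]$ gives
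$$\sup_{\mathcal H}|\hat Q(\mathcal H)-Q(\mathcal H)|\le M_n(R/L)^{1/2}+Q(w_{\theta^\circ}>R)\le M_nd_n.$$
In particular, $\hat Q$ has total mass $1+O(M_nd_n)$.

The means are also close. For each unit vector $e$, the VC inequality shows that at most $Cp\log n$ subjects have $|e^TX_i|>\log^2n$. By (A), they contribute at most $M_nR/L$ to $\int|e^Tz|\,d\hat Q$. Clip $e^Tz$ at a level $M_n$ beyond which the tails of $Q$ are negligible, and integrate over half-spaces. This shows that the mean $\bar z$ of the normalized measure $\hat Q$ is within $M_nd_n$ of $\nabla\psi(\theta^\circ)$.

By log-concavity, $Q$ gives mass at least $c$ to $\{u^T(z-\bar z)\ge|u|/M_n\}$ for every $u$. The same then holds for $\hat Q$. Since $e^y-1-y\ge0$ for all $y$, the logarithm in the lemma is at least
$$u^T\bar z+\log\{1+c(e^{y}-1-y)\}\Big|_{y=|u|/M_n}\ge u^T\bar z+\Upsilon(|u|)/M_n.$$
Replacing $\bar z$ by $\lambda\omega_kh_k$ costs at most $M_nd_n|u|$. This is at most half of the last term plus $M_nd_n^2$. ∎

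**Proof of Lemma 6.** Fix $t$ and $i$, and let $h^{-i}$ be $h$ without its $i$th term. Write
$$\tilde g(t)^TX_i=\zeta_i+K(t,T_i)\xi_i^TX_i,\qquad\zeta_i=\{g^*(t)+h^{-i}(t)\}^TX_i.$$
Let $|x|\le2\sqrt p$. Given its failure time, each summand of $x^Th^{-i}(t)$ is centered and log-concave, with standard deviation $O(\sqrt p/m)=o(1)$. So by (8), for bounded $\lambda$,
$$Ee^{\lambda x^Th^{-i}(t)}\le\exp\{(1+o(1))\lambda^2\kappa(t)\,x^T\tilde Vx/(2p)\},$$
where $\tilde V$ is a weighted average of the $V_{t'}$.

By (K) and (4), $X_i$ lies w.o.p. in a set $\mathcal X$ on which $|x|\le2\sqrt p$ and $x^T\tilde Vx\le(1+o(1))p$. Hölder's inequality bounds $Ee^{\lambda g^{*T}X}$ for $0\le\lambda\le3/2$. For such $\lambda$,
$$E[e^{\lambda\zeta_i};X_i\in\mathcal X]\le M_ne^{\lambda^2\kappa(t)/2}.\tag{22}$$

The bound for $h^{-i}$ with $\lambda=\pm1$, together with exponential tails, shows that $|g^*(t)^TX_i|$ and $|\tilde g(t)^TX_i|$ are at most $M_n$ w.o.p. Interpolation at $r$ points per knot interval makes this uniform in $t$. Hence $\tilde g^TX_i$ and $\chi$ are $M_nL$-Lipschitz on each knot interval. Up to an error $o(1)$, it therefore suffices to work on a grid of $M_n$ points per interval.

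We claim that at each grid point,
$$P\{\tilde g(t)^TX_i>\chi(t)-1\}\le e_n/L.\tag{23}$$
Call $i$ *near* if $\delta_ip|K(t,T_i)|>1$. By (8), this has probability at most $p\kappa/n\le M_n/L$.

For a near subject, (8) bounds the term $K(t,T_i)\xi_i^TX_i$ by $a\sqrt\kappa+1\le\chi_0-\epsilon\log L+1$ w.o.p. So the event in (23) requires $\zeta_i>(\epsilon/2)\log L$. Given $T_i$ and $\delta_i=1$, this has probability at most $e_n$, by (3) and by (22) with a small $\lambda$.

For any other subject, that term is at most 2 w.o.p. On regular intervals, use (22) with $\lambda=1+\epsilon/2$. The exponent in Markov's inequality is
$$\lambda^2\kappa/2-\lambda\chi\le(1+\epsilon/2)\{\epsilon(1-\epsilon)/2-1+2\eta\}\log L\le-(1+\epsilon^2/10)\log L.$$
On irregular intervals, use $\lambda=\omega(t)$. Since $\omega\chi_0\ge b^2/2+(1-\epsilon)\log L$, the exponent is $b^2/2-\omega\chi\le-(1+\epsilon)\log L$. This proves (23).

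On irregular intervals, the same bounds and the inequality $\min(1,e^y)\le e^{\omega y}$ give
$$E\sum_i\min(1,e^{\tilde g^TX_i-\chi})\le M_nm$$
at each grid point. So this sum is at most $mL^\epsilon$ throughout all but $Le_n$ of those intervals.

Let $J_l$ be the set of subjects with $\tilde g^TX_i>\chi$ somewhere on the support of $B_l$. By (23), $\sum_l\#J_l\le ne_n$. So $\#J_l\le me_n$ for all but $Le_n$ indices $l$. For these indices, take $\Delta_l$ from Lemma 3, with all targets on $J_l$ equal to $-\max_i\sup_t|\tilde g(t)^TX_i|$. Then $|\Delta_l^TX_i|\le e_n$ for $i\notin J_l$. For the remaining indices, put $\Delta_l=0$.

Define $g^\dagger=\tilde g+\sum_lB_l\Delta_l$. Discard the failures in the exceptional intervals and supports, and those in $\bigcup_lJ_l$. There are at most $ne_n$ of them.

At any other failure time, a subject who exceeds $\chi$ belongs to $J_l$ for every active $B_l$. Since the $B_l$ are non-negative and sum to one, that subject has $g^{\dagger T}X_i\le0\le\chi$. No predictor rises by more than $e_n$, and that of the failing subject falls by at most $e_n$. This gives (a)–(c). ∎

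## References

[1] D. R. Cox, Regression models and life-tables, J. R. Stat. Soc. B 34 (1972).

[2] S. A. Murphy, P. K. Sen, Time-dependent coefficients in a Cox-type regression model, Stochastic Process. Appl. 39 (1991).

[3] T. Honda, R. Yabe, Variable selection and structure identification for varying coefficient Cox models, arXiv:1607.05415.

[4] J. Yan, J. Huang, Model selection for Cox models with time-varying coefficients, Biometrics 68 (2012).

[5] E. J. Candès, P. Sur, The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression, Ann. Statist. 48 (2020).

[6] P. Sur, E. J. Candès, A modern maximum-likelihood theory for high-dimensional logistic regression, Proc. Natl. Acad. Sci. USA 116 (2019).

[7] X. Zhang, H. Zhou, H. Ye, A modern theory for high-dimensional Cox regression models, arXiv:2204.01161.

[8] D. L. Donoho, J. Tanner, Counting faces of randomly projected polytopes when the projection radically lowers dimension, J. Amer. Math. Soc. 22 (2009).

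[9] R. A. Maronna, Robust M-estimators of multivariate location and scatter, Ann. Statist. 4 (1976).

[10] D. E. Tyler, A distribution-free M-estimator of multivariate scatter, Ann. Statist. 15 (1987).

[11] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002).

[12] Yu. I. Ingster, I. A. Suslina, Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[13] B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, Ars Inveniendi Analytica (2023).

[14] R. Adamczak, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23 (2010).

[15] L. L. Schumaker, Spline Functions: Basic Theory, 3rd ed., Cambridge University Press, 2007.

[16] P. M. Grambsch, T. M. Therneau, Proportional hazards tests and diagnostics based on weighted residuals, Biometrika 81 (1994).

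[17] L. Dümbgen, M. Pauly, T. Schweizer, M-functionals of multivariate scatter, Stat. Surv. 9 (2015).

[18] T. A. Courtade, M. Fathi, A. Pananjady, Existence of Stein kernels under a spectral gap, and discrepancy bounds, Ann. Inst. Henri Poincaré Probab. Stat. 55 (2019).

[19] M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geom. Funct. Anal. 25 (2015).

[20] E. J. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005).

[21] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013).

[22] S. Bubeck, R. Eldan, The entropic barrier: exponential families, log-concave geometry, and self-concordance, Math. Oper. Res. 44 (2019).

[23] S. Boucheron, O. Bousquet, G. Lugosi, Theory of classification: a survey of some recent advances, ESAIM Probab. Stat. 9 (2005).
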